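\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{\indent Theorem}[section]
\newtheorem{proposition}[theorem]{\indent Proposition}
\newtheorem{lemma}[theorem]{\indent Lemma}
\theoremstyle{definition}
\newtheorem{definition}{\indent Definition}[section]
\newtheorem{example}{\indent Example}[section]

\newcommand{\code}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\lsf}{\mathsf{L}}
\newcommand{\ssf}{\mathsf{S}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\ff}{\mathbb{F}}
\newcommand{\Sn}{\mathbb{S}_n}

\title{Improving the Singleton and Gilbert--Varshamov Exponents for
Permutation Codes of Large Ulam Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximum size $\cA(n,n-k)$ of a permutation code of length $n$ and Ulam distance $n-k$ lies
between the Gilbert--Varshamov bound $(k+1)!/\binom{n}{k+1}$ and the Singleton bound $(k+1)!$.
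Each of these bounds is improved in the exponent, in a different range of $k$. First, a
Plotkin-type upper bound is proved. As $k\to\infty$, it gives $\cA(n,n-k)\le (k!)^{1-\Omega(1)}$
for $k=O(\sqrt n)$, and $\cA(n,n-k)\le (k!)^{2/3+o(1)}$ for $k=o(\sqrt n)$. Second, for
$k\ge n^{5/7}\ln^{12}n$ and $n/k\to\infty$, codes of size $k!/\binom nk^{1/2+o(1)}$ are shown to
exist. The same construction exceeds the Gilbert--Varshamov bound exponentially at every fixed
relative distance sufficiently close to one.
\end{abstract}

\section{Introduction}

Two permutations are close in the Ulam metric when one can be turned into the other by relocating
a few symbols. Codes in this metric correct deletions~\cite{Lev}, and they protect rank-modulated
flash memories against large changes in the charge of individual cells~\cite{FSM}. A code of length
$n$ and distance $n-k$ is a set of permutations, no two of which have a common subsequence of
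length $k+1$. The basic problem is to estimate the largest size $\cA(n,n-k)$ of such a set.

Farnoud, Skachek and Milenkovic~\cite{FSM} proved a Gilbert--Varshamov (GV) bound and a Singleton
bound, whose ratio is $\binom{n}{k+1}$. G\"olo\u{g}lu, Lember, Riet and Skachek~\cite{GLRS} set out
to improve both. Their integer program beats the Singleton bound for some short lengths. Their
large-deviation argument improves the lower bound for $k=c\sqrt n$, $c>2$, where it gives
$\exp(\Theta(\sqrt n))$ codewords against an upper bound of $\exp(\Theta(\sqrt n\ln n))$. Two
questions arise from that work. Can the Singleton bound be improved asymptotically, in particular
for $k=c\sqrt n$? Can the lower bound be improved substantially when $k$ is much larger than
$\sqrt n$?

The following is known. The Singleton bound is attained for distance two~\cite{Lev}, and it is not
attained exactly when $n\ge 2k+2\ge 6$~\cite{CCHZ}. For $k<n^{1/3}$ a code has at most two
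codewords~\cite{BH}, and this threshold has the right order~\cite{BBH,BZ}. Spectral upper bounds
were recently evaluated for short lengths in~\cite{Abiad}. We know of no earlier upper bound that
lowers the leading term of $\ln (k+1)!$ for $k\ge n^{1/3}$. For fixed distance, the GV bound was
improved by a logarithmic factor in~\cite{WNCV}; see~\cite{EnGad} for a polynomial improvement for
ordinary deletion codes. Explicit codes of positive rate and large distance appear in~\cite{GHK}.

This paper answers both questions positively. Section~\ref{sec:upper} gives an upper bound for
finite lengths (Theorem~\ref{thm:finite}). When $k\to\infty$ and $k/\sqrt n\to c<\infty$, it yields
\[
\cA(n,n-k)\le (k!)^{\gamma(c)+o(1)}
\]
with an explicit $\gamma(c)<1$ and $\gamma(0)=2/3$ (Theorem~\ref{thm:upper}). Like the program
in~\cite{GLRS}, the proof counts subsequences of codewords, but it counts them in \emph{pairs} of
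codewords. A large code has many pairs that share a sequence of length $t$, and we show that such a
sequence can on average be lengthened considerably inside its gaps.

Section~\ref{sec:lower} shows that if $k\ge n^{5/7}\ln^{12}n$ and $n/k$ exceeds an absolute
constant, then
\[
\cA(n,n-k)\ge \left(\frac{k}{\sqrt{n/k}\;\ln^{34}(n/k)}\right)^{k}
\]
(Theorem~\ref{thm:lower}). As $n/k\to\infty$, this closes half of the gap between the two classical
bounds on the logarithmic scale. No estimate of the size of a ball in the GV argument can give such
a gain (Proposition~\ref{prop:ball}).

\section{Notation}

We write $[n]=\{1,\dots,n\}$, and we regard a permutation in $\Sn$ as a word that contains each
symbol of $[n]$ once. A \emph{$j$-sequence} is a word of $j$ distinct symbols from $[n]$. The length
of a longest common subsequence of two words $\sigma,\tau$ is denoted by $\lsf(\sigma,\tau)$.

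\begin{definition}
The \emph{Ulam distance} between $\sigma,\tau\in\Sn$ is $n-\lsf(\sigma,\tau)$. The largest size of a
subset of $\Sn$ with all pairwise distances at least $d$ is denoted by $\cA(n,d)$.
\end{definition}

\begin{definition}
Let $k<s\le n$. An \emph{$(n,s,k)$ packing} is a set of $s$-sequences in which
$\lsf(\sigma,\tau)\le k$ for all $\sigma\ne\tau$.
\end{definition}

Thus, the codes of distance $n-k$ are the $(n,n,k)$ packings. A $j$-sequence $S$ that is a
subsequence of $\sigma$ cuts the rest of $\sigma$ into $j+1$ possibly empty intervals. We call them
the \emph{gaps} of $S$ in $\sigma$, and number them $0,\dots,j$ from left to right.

Let $\lsf_n$ be the length of a longest increasing subsequence of a uniformly random element of
$\Sn$. We use the inequality
\begin{equation}
\sE[\lsf_n]\le 2\sqrt n \; , \label{eq:mean}
\end{equation}
which holds for every $n$~\cite{Pilpel}.

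\section{Plotkin-type bound for the Ulam metric}\label{sec:upper}

\subsection{Known bounds}

\begin{proposition}[\cite{FSM}]
For $0\le k<n$,
\begin{equation}
\frac{(k+1)!}{\binom{n}{k+1}}\le \cA(n,n-k)\le (k+1)! \; . \label{eq:known}
\end{equation}
\end{proposition}

To improve the right-hand side, it is natural to fix a common subsequence of length $t<k$ and then
to average as in Plotkin's bound. Two codewords that contain this sequence have, on average, about
$n/t$ or more further symbols in matching gaps. In the Hamming metric, each such coincidence would
be one more agreement. Here the coincidences may fall into a few gaps and appear there in opposite
orders, in which case they add little to the common subsequence. The constructions
in~\cite{BBH,BZ} show that this can happen for all pairs in a sizable family. We show that in a very
large code it would force the number of coincidences to grow geometrically with $t$, which is
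impossible.

\subsection{Counting common subsequences}

Let $\code$ be an $(n,s,k)$ packing of size $M$, and let $m(S)$ be the number of its words that
contain $S$ as a subsequence. For $0\le j\le s$, define
\[
N_j=\sum_S m(S)^2 ,\qquad P_j=\sum_S m(S)\bigl(m(S)-1\bigr),\qquad
K_j=j!\,\binom nj\Big/\binom sj ,
\]
where the sums are over all $j$-sequences. So $P_j$ counts the triples $(\sigma,\tau,S)$ in which
$\sigma\ne\tau$ belong to $\code$ and $S$ is a common subsequence of length $j$. For permutation
codes, $K_j=j!$.

\begin{lemma}\label{lem:basic}
For $0\le j\le s$,
\begin{equation}
P_j\ge (1-K_j/M)\,N_j \; . \label{eq:diag}
\end{equation}
For $0\le j<s$,
\begin{equation}
N_{j+1}\ge\frac{(s-j)^2}{(n-j)(j+1)^2}\,N_j \qquad\mbox{and}\qquad
P_{j+1}\le\frac{s-j}{j+1}\,P_j \; . \label{eq:ratios}
\end{equation}
\end{lemma}

\begin{proof}
There are $j!\binom nj$ sequences $S$, and $\sum_S m(S)=M\binom sj$. By the Cauchy--Schwarz
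inequality, $N_j\ge (M/K_j)\cdot M\binom sj$. Since $P_j=N_j-M\binom sj$, we obtain~(\ref{eq:diag}).

A $j$-sequence $S$ has $(n-j)(j+1)$ extensions $S'$ by one symbol, and their values $m(S')$ add up
to $(s-j)m(S)$. Hence the squares of these values add up to at least
$(s-j)^2m(S)^2/((n-j)(j+1))$. Every $(j+1)$-sequence extends exactly $j+1$ sequences, so summing
over $S$ gives the first part of~(\ref{eq:ratios}). For the second part, a common subsequence of
length $j$ extends in at most $s-j$ ways, and each one of length $j+1$ is obtained $j+1$ times.
\end{proof}

The next lemma is the main step. In its form, it resembles the Moon--Moser inequality between
consecutive clique counts of a graph~\cite{MM}.

\begin{lemma}\label{lem:key}
For $0\le j<k$,
\begin{equation}
(j+1)\,P_{j+1}^2\le (k-j)\,P_j\,\bigl(P_{j+1}+2N_{j+2}\bigr) \; . \label{eq:key}
\end{equation}
\end{lemma}

\begin{proof}
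Let $\omega=(\sigma,\tau,S,g)$ range over the triples counted by $P_j$, together with a gap number
$g\in\{0,\dots,j\}$. Define a graph $G_\omega$ whose vertices are the symbols that lie in gap $g$ of
$S$ both in $\sigma$ and in $\tau$. Two vertices are adjacent if $\sigma$ and $\tau$ order them
differently. Let $x_\omega$, $y_\omega$ and $z_\omega$ be the number of vertices, the number of
edges and the independence number of $G_\omega$. Tur\'an's theorem gives
$x_\omega^2\le z_\omega(x_\omega+2y_\omega)$. By the Cauchy--Schwarz inequality,
\begin{equation}
\Bigl(\sum_\omega x_\omega\Bigr)^2\le
\Bigl(\sum_\omega z_\omega\Bigr)\Bigl(\sum_\omega x_\omega+2\sum_\omega y_\omega\Bigr) \; .
\label{eq:turan}
\end{equation}
We estimate the three sums in turn.

Choosing $\omega$ and a vertex of $G_\omega$ is the same as choosing a triple counted by $P_{j+1}$
and marking one symbol of its sequence. Therefore $\sum_\omega x_\omega=(j+1)P_{j+1}$.

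Fix $(\sigma,\tau,S)$, and insert into each gap of $S$ a largest independent set of the
corresponding graph. The result is a common subsequence of $\sigma$ and $\tau$, so its length is at
most $k$. Therefore $\sum_\omega z_\omega\le (k-j)P_j$.

For distinct symbols $a,b$ outside $S$, let $S_g^{ab}$ be obtained by inserting $a$ followed by $b$
into gap $g$ of $S$. An edge of $G_\omega$ corresponds to a unique ordered pair $(a,b)$ such that
$\sigma$ contains $S_g^{ab}$ and $\tau$ contains $S_g^{ba}$. Therefore
\[
\sum_\omega y_\omega=\sum_{S,g}\sum_{(a,b)} m(S_g^{ab})\,m(S_g^{ba})
\le\sum_{S,g}\sum_{(a,b)} m(S_g^{ab})^2=(j+1)N_{j+2} \; .
\]
The last equality holds because a $(j+2)$-sequence has $j+1$ pairs of neighboring symbols.
Substituting into~(\ref{eq:turan}) and dividing by $j+1$ gives~(\ref{eq:key}).
\end{proof}

\begin{theorem}\label{thm:finite}
Let $k<s\le n$, and let $t,\ell$ be positive integers with $t+\ell\le k$. Suppose that
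\[
\rho\triangleq\frac{k-t}{t+1}<\frac12
\qquad\mbox{and}\qquad
\eta\triangleq\frac{(n-t)(t+1)}{s-t}
\left(\frac{t+1}{s-t}\cdot\frac{\rho}{1-2\rho}+(2\rho)^\ell\right)<1 \; .
\]
Then every $(n,s,k)$ packing has at most $2K_{t+\ell+1}/(1-\eta)$ words. In particular, for $s=n$,
\[
\cA(n,n-k)\le\frac{2\,(t+\ell+1)!}{1-\eta} \; .
\]
\end{theorem}

\begin{proof}
Note that $K_{j+1}\ge (j+1)K_j$. We may assume that $M>2K_{t+\ell+1}$. Then, for $j\le t+\ell+1$,
the number $\theta_j=1-K_j/M$ lies in $(0,1)$, and $P_j>0$ by~(\ref{eq:diag}). Put
$b_j=P_{j+1}/P_j$. For $t\le j<t+\ell$, inequalities~(\ref{eq:key}) and~(\ref{eq:diag}) give
\[
b_j\le\frac{k-j}{j+1}\left(1+\frac{2N_{j+2}}{P_{j+1}}\right)
\le\frac{\rho\,(1+2b_{j+1})}{\theta_{j+2}} \; .
\]
We iterate this $\ell$ times and use $b_{t+\ell}\le (s-t)/(t+1)$, which follows
from~(\ref{eq:ratios}). This yields
\[
b_t\prod_{j=t+2}^{t+\ell+1}\theta_j\le\frac{\rho}{1-2\rho}+(2\rho)^\ell\,\frac{s-t}{t+1} \; .
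\]
In the other direction, Lemma~\ref{lem:basic} gives
\[
b_t\ge\theta_{t+1}\frac{N_{t+1}}{N_t}\ge\theta_{t+1}\frac{(s-t)^2}{(n-t)(t+1)^2} \; .
\]
Combining the two estimates, we obtain
\[
\eta\ge\prod_{j=t+1}^{t+\ell+1}\theta_j\ge 1-\frac1M\sum_{j=t+1}^{t+\ell+1}K_j
\ge 1-\frac{2K_{t+\ell+1}}{M} \; ,
\]
which is the claimed bound.
\end{proof}

\begin{example}
Let $n=10^4$ and $k=2\sqrt n=200$. For $t=167$ and $\ell=9$, we have $\rho=33/168$ and
$\eta<0.967$. Hence $\cA(10^4,9800)\le 61\cdot 177!$. The Singleton bound $201!$ is more than
$10^{51}$ times larger.
\end{example}

\subsection{Asymptotic version of the upper bound}

Let $c_0=5/\sqrt8$. For $0\le c\le c_0$, let $\gamma(c)$ be the solution in $[2/3,1)$ of
\begin{equation}
c^2\gamma^2(1-\gamma)=3\gamma-2 \; . \label{eq:gamma}
\end{equation}
It is unique, since on this interval the left-hand side does not increase and the right-hand side
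increases. We have $\gamma(0)=2/3$ and $\gamma(c_0)=4/5$. For $c>c_0$, let
\[
\gamma(c)=1-\frac{1}{c\sqrt8} \; .
\]

\begin{theorem}\label{thm:upper}
Let $n\to\infty$ and $k=k(n)\to\infty$.
\begin{enumerate}
\item If $k/\sqrt n\to c\in[0,\infty)$, then $\cA(n,n-k)\le (k!)^{\gamma(c)+o(1)}$.
\item If $k/\sqrt n\to\infty$ and $k=o(n)$, then for every fixed $\zeta\in(0,1)$ and all large $n$,
\[
\cA(n,n-k)\le\bigl(k-\lfloor(1-\zeta)n/k\rfloor\bigr)! \; .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
1) Suppose first that $c\le c_0$. We prove the bound for all $(n,s,k)$ packings with $s/n\to1$. Fix
$\gamma'\in(\gamma(c),1)$, and take $t=\lceil\gamma'k\rceil$ and $\ell=\lceil\ln^2k\rceil$ in
Theorem~\ref{thm:finite}. Then $\rho\to(1-\gamma')/\gamma'<1/2$, so $(t+1)(2\rho)^\ell\to0$.
By~(\ref{eq:gamma}),
\[
\eta\to\frac{c^2\gamma'^2(1-\gamma')}{3\gamma'-2}<1 \; .
\]
For large $n$ we have $K_j\le 2^jj!$ for all $j\le k+1$. Hence $\ln M\le(\gamma'+o(1))k\ln k$, and
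we let $\gamma'$ decrease to $\gamma(c)$.

Now let $c>c_0$, and take a code of size $M$. Put $k_0=\lfloor c_0\sqrt n\rfloor$, $j=k-k_0$ and
$u=\lceil n/\ln n\rceil$. A prefix of length $u$ contains $\binom uj\ge(u/j)^j$ of the at most $n^j$
$j$-sequences. So at least $M(j\ln n)^{-j}$ codewords contain one and the same $j$-sequence in their
prefixes of length $u$. After these prefixes are deleted, any two of them have no common subsequence
longer than $k_0$. They thus remain distinct and form an $(n,n-u,k_0)$ packing. By the previous case,
\[
\ln M\le j\ln(j\ln n)+\bigl(\tfrac45+o(1)\bigr)k_0\ln k_0
=\Bigl(1-\frac{c_0}{5c}+o(1)\Bigr)k\ln k \; ,
\]
as required.

2) Take $s=n$ and $t=k-\lfloor(1-\zeta/2)n/k\rfloor$. Then $t\sim k$ and
$\rho\sim(1-\zeta/2)n/k^2\to0$. If $k\le n^{3/4}$, let $\ell=\lceil2\log_2k\rceil$. Otherwise
$\rho\le k^{-2/3}$ for large $n$, and we let $\ell=3$. In both cases $(2\rho)^\ell=O(k^{-2})$ and
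$\ell=o(n/k)$. Thus $\eta\to1-\zeta/2$, and Theorem~\ref{thm:finite} gives
$\cA(n,n-k)\le(t+\ell+2)!$ for large $n$. This implies the claim.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{The limit of the ball-counting method}

The lower bounds in~\cite{GLRS} use the GV bound with the exact ball size, namely
$\cA(n,n-k)\ge1/\Pr(\lsf_n\ge k+1)$. The following computation shows that, for
$k/\sqrt n\to\infty$, this improves~(\ref{eq:known}) by a factor $e^{o(k)}$ at most. The use of
shapes with a long first row is standard; compare~\cite{DZ}.

\begin{proposition}\label{prop:ball}
If $8\sqrt n\le k\le n$, then $\Pr(\lsf_n\ge k)\ge\frac12e^{-4n/k}\binom nk/k!$.
\end{proposition}

\begin{proof}
Let $f_\lambda$ be the number of standard Young tableaux of shape $\lambda$. By the
Robinson--Schensted correspondence~\cite{Romik},
$n!\Pr(\lsf_n\ge k)=\sum_{\lambda_1\ge k}f_\lambda^2$. Take $\lambda=(k,\xi)$, where $\xi$ is a
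partition of $n-k$ with $\xi_1\le k/2$ and column lengths $\xi_j'$. The hook length formula gives
\[
f_\lambda=\binom nk f_\xi\prod_{j\le\xi_1}\Bigl(1+\frac{\xi'_j}{k-j+1}\Bigr)^{-1}
\ge\binom nk f_\xi\,e^{-2n/k} \; .
\]
By~(\ref{eq:mean}) and Markov's inequality, the sum of $f_\xi^2$ over these $\xi$ is at least
$(n-k)!/2$. The claim follows.
\end{proof}

We therefore use algebraic-geometry codes, which exceed the GV bound in the Hamming
metric~\cite{TVZ}. To carry them over, we follow Haeupler and Shahrasbi~\cite{HS} and label the
positions by a word that is hard to align with itself.

\subsection{Words with short self-matchings}

\begin{definition}
A \emph{self-matching} of a word $W$ is a set of pairs $(i,j)$ with $i\ne j$ and $W(i)=W(j)$ that is
a chain in the coordinatewise order. Two of its pairs may share a coordinate. Let $\ssf(W)$ be the
largest size of a self-matching. Let $\varepsilon(T)$ be the least number such that, for every $N$,
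some word $W$ of length $N$ over $T$ letters has $\ssf(W)\le\varepsilon(T)N$.
\end{definition}

This is a variant of a notion from~\cite{HS}. Deleting letters from $W$ does not increase
$\ssf(W)$, and $\varepsilon(T)$ is non-increasing in $T$. For the closely related synchronization
strings, the exponent $1/2$ is attained in~\cite{CHLSW}, and exponents above $2/3$ are ruled out
there. In our setting, the exponent $1/2$ would give no gain over the GV bound. This subsection
supplies the two estimates that we need as tools.

\begin{lemma}\label{lem:random}
Let $W$ be a random word of length $N$ over $T$ letters. Suppose that, for every $u$, any $u$ given
positions receive $u$ given letters with probability at most $(e/T)^u$. Then, for every $R>0$,
\[
\Pr\bigl(\ssf(W)>N/R\bigr)\le 3500R^2/T \; .
\]
In particular, $\varepsilon(T)\le60/\sqrt T$.
\end{lemma}

\begin{proof}
Let $r=\lfloor N/(4R)\rfloor+1$, and take a self-matching of size greater than $N/R$. After
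transposing it if necessary, at least half of its pairs have $i<j$. In a chain of $h$ pairs, one of
the two coordinates takes at least $h/2$ values. So there is a self-matching of $r$ pairs with
$i<j$, in which the first coordinates are all distinct or the second coordinates are all distinct.
The number of chains of this kind in $[N]^2$ is at most
$2\binom Nr\binom{2N}r\le2(32e^2R^2)^r$.

The edges $\{i,j\}$ of such a chain form a forest, because either every vertex has at most one
larger neighbor or every vertex has at most one smaller neighbor. If the forest has $u\le2r$
vertices, it has $u-r$ components. So $W$ is constant on each component with probability at most
$T^{u-r}(e/T)^u\le(e^2/T)^r$. The total probability is at most $2(1750R^2/T)^r$, which proves the
first claim whenever it is non-trivial. For the second, take $W$ uniform and $R=\sqrt T/60$.
\end{proof}

The next construction is essentially that of Bukh and Zhou~\cite{BZ}. Let $p$ be an odd prime, and
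order $\ff_p$ as $0<1<\dots<p-1$. For $a\in\ff_p$, define two functions on $\ff_p^3$ by
\[
f_a(x,y,z)=a^2x+ay+z,\qquad g_a(x,y,z)=2ax+y \; .
\]
A \emph{block of type $(a,u)$} is a word that lists each of the $p^2$ points with $f_a=u$ once, in
order of non-decreasing $g_a$. It consists of $p$ \emph{layers}, one for each value of $g_a$. The
$p$ points of a layer are indexed by $x$, and their order is arbitrary.

\begin{lemma}\label{lem:BZ}
Blocks of different types have no common subsequence of length three.
\end{lemma}

\begin{proof}
Let the types be $(a,u)$ and $(b,v)$. If $a=b$, the blocks are disjoint. If $a\ne b$, the forms
$f_a,f_b,g_a$ are linearly independent, and so are $f_a,f_b,g_b$. Hence $g_a$ and $g_b$ increase
strictly along a common subsequence, and so does their sum, taken as an integer in $[0,2p-2]$. This
sum is constant modulo $p$, because $2(f_a-f_b)=(a-b)(g_a+g_b)$. So it takes at most two values.
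\end{proof}

Blocks of the same type will be told apart by the orders of their layers.

\begin{lemma}\label{lem:layers}
For every odd prime $p$, there are $p^4$ tuples $(\pi_1,\dots,\pi_p)$ of permutations of $[p]$ such
that any two of them satisfy $\sum_h\lsf(\pi_h,\pi_h')\le120p^{4/3}$.
\end{lemma}

\begin{proof}
Choose an odd prime $r$ with $p^{1/3}\le r\le3p^{1/3}$. Choose $a\in\ff_r$ and two linear orders
$\alpha,\beta$ of $\ff_r$ uniformly and independently. Sort $\ff_r^3$ lexicographically by
$(f_a,g_a,x)$, using $\alpha$ for the first coordinate, the natural order for the second, and
$\beta$ for the third.

Take two independent permutations of this kind, each a concatenation of $r$ blocks. If $a\ne a'$, a
common subsequence meets fewer than $2r$ pairs of blocks, so its length is at most $4r$ by
Lemma~\ref{lem:BZ}. If $a=a'$, which has probability $1/r$, its length is at most
$\lsf(\alpha,\alpha')\cdot r\cdot\lsf(\beta,\beta')$. The mean of this product is at most $4r^2$
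by~(\ref{eq:mean}). Restricting to $p$ fixed points of $\ff_r^3$, we obtain a distribution on
permutations of $[p]$ with $\sE[\lsf(\pi,\pi')]\le8r$.

Draw all entries of all tuples independently from this distribution. For two given tuples,
$Y=\sum_h\lsf(\pi_h,\pi_h')/p$ is a sum of independent variables in $[0,1]$, and $\sE[Y]\le8r$. Thus
$\sE[2^Y]\le e^{8r}$ and $\Pr(Y>40r)\le2^{-28r}<p^{-8}$. A union bound over the pairs of tuples
completes the proof.
\end{proof}

\begin{proposition}\label{prop:sync}
There is a constant $C$ such that $\varepsilon(T)\le C\,T^{-2/3}\ln^{18}T$ for all $T\ge3$.
\end{proposition}

\begin{proof}
We first show that, for every odd prime $p$,
\begin{equation}
\varepsilon(p^3)\le128p^{-2}+240p^{-2/3}\varepsilon(p^2) \; . \label{eq:rec}
\end{equation}
For $N\le p^3$, a word with distinct letters suffices. Otherwise put
$B=\lceil N/p^2\rceil\le2N/p^2$. Take a word $U$ of length $B$ over the $p^2$ types, with
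$\ssf(U)\le\varepsilon(p^2)B$. By Lemma~\ref{lem:random}, take also a word $V$ of length $B$ over
$[p^4]$, with $\ssf(V)\le60B/p^2$. Let $W$ be a concatenation of $B$ blocks, where block $b$ has
type $U(b)$ and its layers are ordered by tuple number $V(b)$ of Lemma~\ref{lem:layers}.

A self-matching of $W$ meets a chain of fewer than $2B$ pairs $(b,b')$ of blocks. The letters of a
block are distinct, so $b\ne b'$, and the part of the self-matching in $(b,b')$ is a common
subsequence of the two blocks. Its length is at most $2$ if $U(b)\ne U(b')$, at most $120p^{4/3}$
if $U(b)=U(b')$ and $V(b)\ne V(b')$, and at most $p^2$ if $V(b)=V(b')$. Therefore
\[
\ssf(W)\le4B+120p^{4/3}\,\ssf(U)+p^2\,\ssf(V) \; .
\]
Truncating $W$ to length $N$ proves~(\ref{eq:rec}).

Put $\phi(T)=T^{2/3}\varepsilon(T)$. For $T\ge216$, choose a prime $p$ with
$T^{1/3}/2<p\le T^{1/3}$. By~(\ref{eq:rec}),
\[
\phi(T)\le4\phi(p^3)\le512+960\,\phi(p^2) \; .
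\]
Here $\ln p^2\le\frac23\ln T$ and $(3/2)^{18}>1400$. The claim follows by induction on $T$, for any
$C\ge2000$ that covers the range $3\le T<216$.
\end{proof}

\subsection{Codes beyond the Gilbert--Varshamov bound}

We need a standard consequence of the tower of Garcia and Stichtenoth.

\begin{lemma}\label{lem:AG}
Let $m\ge1$, $n\ge4^m$ and $0\le h<n$ be integers. There is a linear code of length $n$ over
$\ff_{4^m}$, of dimension at least $h+1-4n2^{-m}$, in which distinct codewords agree in at most $h$
coordinates.
\end{lemma}

\begin{proof}
Let $q=2^m$. By~\cite{GS}, there is a tower $F_1\subset F_2\subset\cdots$ of function fields over
$\ff_{q^2}$ in which every step is Galois of degree $q$, the genus of $F_j$ is less than $q^j$, and
$q^2-q$ rational places of $F_1$ split completely. The Galois groups are $2$-groups, so for every
$i$ some $F_j$ has a subfield of degree $2^i$ over $F_1$. This subfield has at least $(q^2-q)2^i$
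rational places, and its genus $g$ is at most $q2^i$ by the Hurwitz formula. For the least $i$ with
$(q^2-q)2^i\ge n$, we get $g\le2n/(q-1)\le4n/q$. Choose $n$ rational places and a divisor of degree
$h$ whose support avoids them. The resulting Goppa code has dimension at least $h+1-g$ and distance
at least $n-h$~\cite[Ch.~2]{Sti}.
\end{proof}

One labeling word is not enough when $k$ is linear in $n$. It permits a linear number of misaligned
symbols, and each of them would cost a factor of order $n$ in the size of the code. We avoid this
loss by determining the position of a symbol in several levels, over rapidly growing fields, so that
each level provides a better labeling for the next. As usual for multilevel codes (see~\cite{GHK}
for an instance in the Ulam metric), two codewords are compared at the first level where they
differ.

\begin{theorem}\label{thm:lower}
There is a constant $\nu_0$ such that, whenever $n^{5/7}\ln^{12}n\le k\le n/\nu_0$ and $k\ge1$,
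\[
\cA(n,n-k)\ge\left(\frac{k}{\sqrt{n/k}\;\ln^{34}(n/k)}\right)^{k} .
\]
\end{theorem}

\begin{proof}
Put $\nu=n/k$ and $\Lambda=\ln\nu$. We assume throughout that $\nu$ is large. All implied constants
are absolute.

\emph{Parameters.} Let $T=\lceil\nu^{3/2}\Lambda^{33}\rceil$ and
$\mu=\lceil\log_2(\nu\Lambda^4)\rceil$. Since $\nu\le n^{2/7}/\ln^{12}n$, we have
$4^\mu T\le8\nu^{7/2}\Lambda^{41}\le n$. Let $Q=4^m$ be the largest power of $4$ with $QT\le n$;
then $m\ge\mu$. Let $J$ be the largest integer with $(2^J-1)\mu\le m$. Put $m_i=2^{i-1}\mu$ for
$i<J$, and define $m_J$ by $m_1+\dots+m_J=m$. Then
$2^{i-1}\mu\le m_i\le3\cdot2^{i-1}\mu$ for all $i$. In particular, $m_i<m_{i+1}\le6m_i$. The set
$\Phi=\ff_{4^{m_1}}\times\dots\times\ff_{4^{m_J}}$ has $Q$ elements. Finally, put
\[
\delta_0=\frac1{\nu\Lambda^3},\qquad \delta_i=m_i2^{-m_i},\qquad
D_i=2n\delta_{i-1}\log_2\frac6{\delta_{i-1}}\qquad(1\le i\le J) \; .
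\]
We have $m_1D_1=O(k/\Lambda)$, and $m_iD_i=O(n\,m_{i-1}^32^{-m_{i-1}})$ for $i\ge2$. Since
$n\sum_{j\ge\mu}j^32^{-j}=O(k/\Lambda)$, it follows that
\begin{equation}
\sum_{i=1}^Jm_i\bigl(D_i+4n2^{-m_i}\bigr)\le k \; . \label{eq:loss}
\end{equation}

\emph{Slots and labels.} By Proposition~\ref{prop:sync}, $\varepsilon(T)\le\delta_0$. Take a word
$W_0$ of length $2n$ over $T$ letters with $\ssf(W_0)\le2n\delta_0$, and call its positions
\emph{slots}. We can form at least $2n/Q-T\ge n/Q$ disjoint \emph{groups} of $Q$ slots, with $W_0$
constant on each group. Delete the remaining slots.

Label the slots of each group by a uniformly random bijection onto $\Phi$, independently for
different groups. Let $W_i$ be the word formed by the $i$-th coordinates of the labels. Any $u$
slots of one group receive prescribed letters of $W_i$ with probability at most
\[
\frac{(Q/4^{m_i})^u}{Q(Q-1)\cdots(Q-u+1)}\le\Bigl(\frac e{4^{m_i}}\Bigr)^u .
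\]
So Lemma~\ref{lem:random} applies to $W_i$ with $R=1/\delta_i$. As $\sum_i3500/m_i^2<1$, we can fix
a labeling for which
\begin{equation}
\ssf(W_i)\le2n\delta_i\qquad(0\le i\le J) \; . \label{eq:labels}
\end{equation}

\emph{Permutations.} Assign each symbol of $[n]$ to a group, at most $Q$ symbols to each. Given
$v\in\Phi^n$, put every symbol $x$ into the slot of its group that has label $v(x)$. Let
$\pi_v\in\Sn$ list the symbols slot by slot, in increasing order within a slot.

Let $\lambda_a$ be the number of symbols in slot $a$, and call $v$ \emph{balanced} if
$\sum_a2^{\lambda_a}\le12n$. For uniform $v$, we have $\sE[2^{\lambda_a}]\le(1+1/Q)^Q<3$. So at
least half of all vectors are balanced. By convexity, if $v$ is balanced, any $r\ge1$ slots hold at
most $r\log_2(12n/r)$ symbols. This expression increases for $r\le2n$. Hence any set of at most
$2n\delta_{i-1}$ slots holds at most $D_i$ symbols.

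\emph{The code.} By~(\ref{eq:loss}), $h_i=\lfloor k-D_i\rfloor$ is non-negative. Let $C_i$ be the
code of Lemma~\ref{lem:AG} with parameters $m_i$, $n$ and $h_i$. By~(\ref{eq:loss}) again, the set
$C_1\times\dots\times C_J\subseteq\Phi^n$ has at least $(Q/4)^k$ elements. In some translate of this
set, at least half of the vectors are balanced. Our code consists of the permutations $\pi_v$ of
these balanced vectors.

Let $v=(v_1,\dots,v_J)$ and $v'=(v_1',\dots,v_J')$ be two of them, and let $i$ be the least index
with $v_i\ne v_i'$. Take a common subsequence of $\pi_v$ and $\pi_{v'}$. For each of its symbols
$x$, let $a(x)$ and $a'(x)$ be the slots of $x$ under $v$ and $v'$. The pairs $(a(x),a'(x))$ form a
chain.

If $a(x)=a'(x)$, then $v_i(x)=v_i'(x)$, and this happens for at most $h_i$ symbols. For the other
symbols, the two slots are different but carry the same letter of $W_{i-1}$. For $i=1$ this is
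because they lie in the same group, and for $i\ge2$ because $v_{i-1}=v_{i-1}'$. These pairs of slots
therefore form a self-matching of $W_{i-1}$. By~(\ref{eq:labels}), the symbols in question occupy at
most $2n\delta_{i-1}$ slots under $v$, so there are at most $D_i$ of them. Thus
$\lsf(\pi_v,\pi_{v'})\le h_i+D_i\le k$, and in particular $\pi_v\ne\pi_{v'}$.

Since $Q>n/(4T)$, we conclude that
\[
\cA(n,n-k)\ge\frac12\Bigl(\frac Q4\Bigr)^k\ge\Bigl(\frac{n}{64\,\nu^{3/2}\Lambda^{33}}\Bigr)^k
\ge\Bigl(\frac{k}{\sqrt\nu\,\Lambda^{34}}\Bigr)^k . \qedhere
\]
\end{proof}

Because $k^k\ge k!$ and $\binom nk\ge(n/k)^k$, this bound is at least $k!/\binom nk^{1/2+o(1)}$,
where the $o(1)$ term tends to zero as $n/k\to\infty$. Taking $k=\lfloor\kappa n\rfloor$ with a
sufficiently small constant $\kappa>0$ gives codes that exceed~(\ref{eq:known}) by a factor
exponential in $n$. By Proposition~\ref{prop:ball}, they also exceed the GV bound with the exact
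ball size by such a factor.

\section{Numerical comparison}

Table~\ref{tab} compares the new bounds with~(\ref{eq:known}). Its entries bound the limit points of
the ratio $\ln\cA(n,n-k)/\ln k!$ as $n\to\infty$. The Singleton bound gives the value $1$ in every
column.

\begin{table}[h]
\renewcommand{\arraystretch}{1.3}
\begin{center}
\begin{tabular}{l|ccccccc}
\hline\hline
$k$ & $n^{2/5}$ & $\sqrt n$ & $2\sqrt n$ & $3\sqrt n$ & $n^{3/4}$ & $n^{4/5}$ & $n^{9/10}$\\
\hline
Upper bound, Theorem~\ref{thm:upper} & $2/3$ & $0.716$ & $0.824$ & $0.883$ & $1$ & $1$ & $1$\\
Lower bound, Theorem~\ref{thm:lower} & -- & -- & -- & -- & $5/6$ & $7/8$ & $17/18$\\
GV bound~(\ref{eq:known}) & $0$ & $0$ & $0$ & $0$ & $2/3$ & $3/4$ & $8/9$\\
\hline\hline
\end{tabular}
\end{center}
\caption{Asymptotic bounds on $\ln\cA(n,n-k)/\ln k!$. Decimals are rounded up.}
\label{tab}
\end{table}

The new bounds do not meet. In particular, we have not determined the order of magnitude of
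$\ln\cA(n,n-k)$ for $k=c\sqrt n$, and we obtain nothing for fixed minimum distance.
Theorem~\ref{thm:lower} is an existence result with large constants, whereas
Theorem~\ref{thm:finite} is effective at moderate lengths.

\end{document}
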